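\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\tessal}{\textsc{Tessal}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\LMSE}{\mathcal{L}_{\mathrm{MSE}}}
\newcommand{\Lt}{\widetilde{\mathcal{L}}}
\newcommand{\Qt}{\widetilde{Q}}
\newcommand{\Gt}{\widetilde{G}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{One Frequency at a Time: A Short Proof of\\ Linear-in-Depth Variance for Chain TensorSketch}
\author{Claude}
\date{Autonomous unpublished manuscript}

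\begin{document}
\maketitle

\begin{abstract}
Chain TensorSketch compresses the sufficient statistics of a depth-$L$ multilinear network to width $m$. The main theorem of \tessal{} (Whitaker et al., 2026) states that this adds an implicit regularizer of size $O(L/m)$ to the risk. Existing proofs of such bounds rest on an analysis of hash collisions between multi-indices. We give a short, self-contained proof without one. The key observation is that the energies of a TensorSketch at \emph{non-conjugate frequencies are uncorrelated}, so a single product rule for fourth moments handles both the modes of one sketch and the layers of the chain. This proves the regularization identity, the variance bound with its stated constant, the comparison with flat sketching, and the convergence rate. The theorem's last clause, on subspace risk preservation, is \emph{false as stated}. We give a counterexample and prove the clause with the squared dimension $r^2$ replaced by a condition number, on which linear dependence is necessary.
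\end{abstract}

\section{Introduction}

Analytic continual learners summarize a task stream by additive second moments~\cite{acil,ranpac}. For a deep multilinear head these moments are exponentially large, and \tessal{}~\cite{tessal} compresses them with a chain of $L-1$ degree-$2$ TensorSketches. Its main guarantee~\cite[Theorem~2]{tessal} has three parts: (a) the expected sketched risk is the true risk plus a variance term; (b) this term is at most $6e(L-1)/m$ times a product of squared tensor norms; and (c) width $\Omega(Lr^2/(\varepsilon^2\delta))$ preserves quadratic risk on any $r$-dimensional subspace.

Most of the work lies in the degree-$2$ case. The proof in~\cite{tessal} expands a sum over eight indices, lists the surviving sign patterns, and estimates the probability of one or two hash congruences for each. The bookkeeping is delicate, and the resulting bound $6/m$ is in fact slightly too small (Proposition~\ref{prop:limits}). The standard bound $8/m$ does not restore the stated constant: at $m=6(L-1)$ it gives $(1+8/m)^{L-1}-1$, which tends to $e^{4/3}-1>e$.

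Can this bookkeeping be avoided? TensorSketch is \emph{computed} in the Fourier domain because its modes separate there. We \emph{analyze} it there for the same reason. The only calculation with hash functions that remains involves one mode and one pair of indices.

We make three contributions:
\begin{itemize}[leftmargin=1.2em,itemsep=1pt]
\item \textbf{A Proof Without Collision Counting:} Parts (a) and (b), with their original hypotheses and constants, follow from a product rule and one covariance identity. No sketching result is imported.
\item \textbf{Chain and Flat Sketches Together:} The argument is the same in every degree and gives the optimal dimension-free variance constant of TensorSketch.
\item \textbf{A Corrected Subspace Guarantee:} We refute part (c) and prove three replacements, one of which has exactly the original conclusion.
\end{itemize}

\section{Related Work}

\paragraph{TensorSketch and its variance.}
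The sketch and its Fourier representation are due to Pagh~\cite{pagh} and Pham and Pagh~\cite{phampagh}. Avron et al.~\cite{anw} prove an $O(3^q/m)$ bound in degree $q$ by summing over quadruples of multi-indices. Pham and Pagh~\cite{phampagh} obtain $(3^q-1)/m$ for tensor powers by reducing that sum to products of AMS sketches~\cite{ams,braverman}. We keep only the one-dimensional sign pairing of~\cite{ams}.

\paragraph{Recursive sketching.}
Linear dependence on the degree is due to Ahle et al.~\cite{ahle}, who propagate moment bounds through products and direct sums. Recent applications include tensor network contraction~\cite{heddes} and trace estimation~\cite{khan}. Our Lemma~\ref{lem:product} is their composition argument together with standard polarization, and we claim no novelty for it. In those works it sits on top of a separately proved degree-$2$ estimate. Here it also does the multi-mode part of that estimate.

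\paragraph{Complex random features.}
Complex signs lower the fourth moment of a $q$-fold product from $3^q$ to $2^q$, by Khintchine's inequality and induction on the modes~\cite{wacker,meyer}. We use this idea at each frequency. Sharma et al.~\cite{sharma} change the signs of TensorSketch to fourth roots of unity and obtain $2(2^q-1)/m$ for tensor powers by a multi-index expansion. Ahle et al.~\cite[Lemma~43]{ahle} use the zero frequency for a lower bound. The step we add, for which we know no earlier source, is the decorrelation of frequency energies. It lets the Khintchine argument apply to the unmodified real sketch.

\section{Preliminaries and the Chain Operator}

\paragraph{Network and risk.}
We use the model and notation of~\cite{tessal}, with Euclidean (Frobenius) norms throughout. Fix $L\ge2$ and maps $\phi_1(x)=x\in\R^{k_1}$ and $\phi_\ell(x)=\sigma(F_{\ell-1}x)\in\R^{k_\ell}$, where $k_1=d$. The weights are $\theta=(W_1,\dots,W_L)$, with $W_\ell\in\R^{k_{\ell+1}\times k_\ell}$ and $k_{L+1}=C$. The output is $f_\theta(x)_c=\ip{G(\theta)_c}{P(x)}$, where
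\[
P(x)=\phi_L(x)\otimes\dots\otimes\phi_1(x),\qquad
G(\theta)_{c,i_L,\dots,i_1}=(W_L)_{c,i_L}\cdots(W_1)_{i_2,i_1}.
\]
The risk is $\LMSE(\theta)=\E_{x,y}\norm{f_\theta(x)-y}^2$. We assume that $\E\norm y^2$ and $\tau:=\E_x\norm{P(x)}^2$ are finite, as they are for any finite stream. Data, weights and subspaces are fixed before the sketch is drawn.

\paragraph{TensorSketch.}
Draw hashes $h_1,\dots,h_q$ into $\Z_m$ and signs $s_1,\dots,s_q$ into $\{\pm1\}$, independently of one another. Each hash is uniform and $2$-wise independent, and each sign map is uniform and $4$-wise independent. The degree-$q$ TensorSketch is the linear map into $\R^m$ given by
\begin{equation}\label{eq:ts}
T(e_{i_1}\otimes\dots\otimes e_{i_q})=s_1(i_1)\cdots s_q(i_q)\,e_{h_1(i_1)+\dots+h_q(i_q)}.
\end{equation}
The \emph{flat} sketch is the case $q=L$.

\paragraph{The chain.}
Let $S_2,\dots,S_L$ be independent degree-$2$ TensorSketches. Starting from $z_1=\phi_1$ and $U_1=W_1$, \tessal{} computes
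\[
z_\ell=S_\ell(\phi_\ell\otimes z_{\ell-1}),\qquad U_\ell=W_\ell\,\mathcal H_\ell(U_{\ell-1}),\qquad \Gt(\theta)=U_L.
\]
The shift-and-hash operator $\mathcal H_\ell$ uses the hashes of $S_\ell$. It moves entry $(k,j)$ to position $(k,h_1(k)+h_2(j))$ with sign $s_1(k)s_2(j)$, adding entries that land together. The sketched risk without ridge penalty is $\Lt(\theta)=\E_{x,y}\norm{\Gt(\theta)z_L(x)-y}^2$. Define the \emph{chain operator} $\cS=\cS_L$ by
\begin{equation}\label{eq:chain}
\cS_1=I_{k_1},\qquad \cS_\ell=S_\ell\,(I_{k_\ell}\otimes\cS_{\ell-1}).
\end{equation}

\section{Frequency-Wise Analysis}

The proof tracks one number per random matrix.

\begin{definition}[$K$-Sketch]
A random real or complex matrix $A$ is a $K$-sketch if $\E\norm{Aw}^2=\norm w^2$ and $\E\norm{Aw}^4\le K\norm w^4$ for every complex vector $w$.
\end{definition}

\subsection{One Product Rule for Modes and Layers}

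\begin{lemma}[Products and Polarization]\label{lem:product}
Let $A$ be a $K$-sketch.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item If $A'$ is an independent $K'$-sketch, then $A\otimes A'$ and, when defined, $AA'$ are $KK'$-sketches.
\item If $A,u,v$ are real, then $\ip{Au}{Av}$ has mean $\ip uv$ and variance at most $(K-1)\norm u^2\norm v^2$.
\end{enumerate}
\end{lemma}

\subsection{Uncorrelated Frequency Energies}

\begin{lemma}[TensorSketch in Every Degree]\label{lem:ts}
Let $g=\gcd(2,m)$. The degree-$q$ TensorSketch is a $(1+\beta_q)$-sketch, where
\begin{equation}\label{eq:beta}
\beta_q=\frac{g\,(3^q-1)+2(m-g)(2^q-1)}{m^2}.
\qquad\text{In particular,}\quad \beta_2=\frac6m+\frac{2g}{m^2}.
\end{equation}
\end{lemma}

Equation~\eqref{eq:beta} summarizes its own proof. The sketched squared norm is an average of $m$ frequency energies. At the $g$ real frequencies each mode contributes a factor $3$ to the fourth moment, and at the others a factor $2$. Each energy is correlated only with itself and its conjugate.

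\section{Theoretical Analysis}

We now state the main theorem and its limits. All proofs are in Appendix~\ref{app:proofs}. Write
\[
Q(u)=\E_x\ip u{P(x)}^2,\qquad \Qt(u)=\E_x\ip{\cS u}{z_L(x)}^2.
\]
For a subspace $\cU$ of dimension $r\ge1$, let $\lambda_1,\dots,\lambda_r$ be the eigenvalues of the quadratic form $Q$ restricted to $\cU$. Put $\kappa=\tau\sum_a\lambda_a^{-1}$, with $\kappa=\infty$ if some $\lambda_a$ vanishes.

\begin{theorem}[Variance, Regularization and Subspace Risk]\label{thm:main}
For every $\theta$, every $\cU$ and all $\varepsilon,\delta\in(0,1)$:
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item \emph{Implicit Regularizer:} $\E_\cS\Lt(\theta)=\LMSE(\theta)+\cR_m(\theta)$, where
\[
\cR_m(\theta)=\sum_c\E_x\Var_\cS\ip{\Gt(\theta)_{c,:}}{z_L(x)}\ge0.
\]
\item \emph{Linear-in-Depth Variance:} If $m\ge6(L-1)$, then
\begin{equation}\label{eq:main}
\cR_m(\theta)\le\frac{6e(L-1)}m\sum_c\norm{G(\theta)_c}^2\,\E_x\norm{P(x)}^2.
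\end{equation}
Moreover $\E_\cS|\Lt-\LMSE|\le2\sqrt{\LMSE\cR_m}+\cR_m$, so $\Lt(\theta)\to\LMSE(\theta)$ in probability at rate $O(\sqrt{L/m})$. For the flat sketch, \eqref{eq:main} holds with the prefactor $\beta_L\le(3^L-1)/m$.
\item \emph{Subspace Guarantees (corrected):} Each of the following holds with probability at least $1-\delta$, for all $u\in\cU$ at once:
\begin{align}
\big|\norm{\cS u}^2-\norm u^2\big|&\le\varepsilon\norm u^2
&&\text{if } m\ge6e(L-1)\,r^2/(\varepsilon^2\delta),\label{eq:c1}\\
|\Qt(u)-Q(u)|&\le\varepsilon\tau\norm u^2
&&\text{if } m\ge54e(L-1)\,r/(\varepsilon^2\delta),\label{eq:c2}\\
|\Qt(u)-Q(u)|&\le\varepsilon\,Q(u)
&&\text{if } m\ge54e(L-1)\,\kappa/(\varepsilon^2\delta).\label{eq:c3}
\end{align}
\end{enumerate}
\end{theorem}

Parts (a) and (b) contain the corresponding parts of~\cite[Theorem~2]{tessal}. Part (c) there asserts the conclusion of~\eqref{eq:c3} with $r^2$ in place of $\kappa$, which cannot hold in general.

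\begin{proposition}[Limits of the Guarantees]\label{prop:limits}
Fix $L\ge2$ and $\varepsilon\in(0,1)$.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item \emph{Dimension Alone Does Not Suffice:} For all $m$ and $d$ there are gates, unit-norm data in $\R^d$, and a subspace with $r=1$ and $\kappa=d$, such that the conclusion of~\eqref{eq:c3} has probability at most $m/d$.
\item \emph{Optimality of $\beta_q$:} For all $m$ and $q$, the supremum of $\Var\norm{Tw}^2$ over mode dimensions and real unit tensors $w$ is $\beta_q$. The flat prefactor $\beta_L\ge2(2^L-1)/m$ in Theorem~\ref{thm:main}(b) is also optimal.
\end{enumerate}
\end{proposition}

\noindent\textbf{Insight.} The argument for (c) in~\cite{tessal} derives the embedding~\eqref{eq:c1} and then passes from norms to risks. That passage fails because the sketching error scales with $\tau\norm u^2$, which can be far larger than $Q(u)$. Since $\tau\ge\sum_a\lambda_a$, Cauchy--Schwarz gives $\kappa\ge r^2$. Equality holds when $P(x)$ lies in $\cU$ and the $\lambda_a$ are equal and positive, and in that case~\eqref{eq:c3} is the original claim. Proposition~\ref{prop:limits}(ii) shows that flat sketching does incur exponential variance. It also shows that the bound $6/m$ in~\cite[Lemma~1]{tessal} omits the term $2g/m^2$.

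\section{Conclusion}

The linear-in-depth variance of Chain TensorSketch follows from Parseval's identity, a one-mode covariance identity and a product rule used twice. This proves parts (a) and (b) of the \tessal{} theorem as stated and determines the worst-case variance of the flat sketch. Part (c) needs either additive error or a width that depends on the conditioning of the data.

\begin{thebibliography}{99}\small
\bibitem{acil} H.~Zhuang et al. ACIL: Analytic class-incremental learning with absolute memorization and privacy protection. In \emph{NeurIPS}, 2022.
\bibitem{ranpac} M.~McDonnell et al. RanPAC: Random projections and pre-trained models for continual learning. In \emph{NeurIPS}, 2023.
\bibitem{tessal} O.~Whitaker, M.~Chen, A.~Subramanian, C.~Lindholm, and H.~Solberg. TESSAL: Chain tensor-sketched deep analytic continual learning. arXiv:2611.36006, 2026.
\bibitem{pagh} R.~Pagh. Compressed matrix multiplication. \emph{ACM Trans.\ Comput.\ Theory}, 2013.
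\bibitem{phampagh} N.~Pham and R.~Pagh. Tensor Sketch: Fast and scalable polynomial kernel approximation. arXiv:2505.08146, 2025. Preliminary version in \emph{KDD}, 2013.
\bibitem{anw} H.~Avron, H.~Nguyen, and D.~Woodruff. Subspace embeddings for the polynomial kernel. In \emph{NeurIPS}, 2014.
\bibitem{ams} N.~Alon, Y.~Matias, and M.~Szegedy. The space complexity of approximating the frequency moments. \emph{J.\ Comput.\ Syst.\ Sci.}, 1999.
\bibitem{braverman} V.~Braverman, K.-M.~Chung, Z.~Liu, M.~Mitzenmacher, and R.~Ostrovsky. AMS without 4-wise independence on product domains. In \emph{STACS}, 2010.
\bibitem{ahle} T.~Ahle, M.~Kapralov, J.~Knudsen, R.~Pagh, A.~Velingker, D.~Woodruff, and A.~Zandieh. Oblivious sketching of high-degree polynomial kernels. In \emph{SODA}, 2020. arXiv:1909.01410.
\bibitem{heddes} M.~Heddes, I.~Nunes, T.~Givargis, and A.~Nicolau. Approximating tensor network contraction with sketches. arXiv:2603.07387, 2026.
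\bibitem{khan} M.~A.~Khan, R.~Pratap, and A.~Sharma. Accurate trace estimation with fewer random bits via recursive TensorSketch. arXiv:2609.18577, 2026.
\bibitem{wacker} J.~Wacker, R.~Ohana, and M.~Filippone. Complex-to-real sketches for tensor products with applications to the polynomial kernel. In \emph{AISTATS}, 2023. arXiv:2202.02031.
\bibitem{meyer} R.~Meyer and H.~Avron. Hutchinson's estimator is bad at Kronecker-trace-estimation. arXiv:2309.04952, 2023.
\bibitem{sharma} A.~Sharma, M.~A.~Khan, R.~Pratap, and K.~Kang. Improving TensorSketch using complex random variables. arXiv:2608.10523, 2026.
\end{thebibliography}

\appendix

\section{Complete Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:product} (Products and Polarization)}

\begin{proof}
\textbf{(i)} For $AA'$, condition on $A'$. Next, splitting $w$ into blocks $w_j$ gives $\norm{(I\otimes A)w}^2=\sum_j\norm{Aw_j}^2$. This sum has mean $\norm w^2$, and by the triangle inequality its $L^2$ norm is at most $\sqrt K\norm w^2$. So $I\otimes A$ is a $K$-sketch, and likewise $A\otimes I$. Finally, $A\otimes A'=(A\otimes I)(I\otimes A')$.

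\textbf{(ii)} Assume $\norm u=\norm v=1$. The variable $D(w)=\norm{Aw}^2-\norm w^2$ has mean zero and $L^2$ norm at most $\sqrt{K-1}\,\norm w^2$. The claim follows from
\[
\ip{Au}{Av}-\ip uv=\tfrac14\big(D(u+v)-D(u-v)\big),\qquad \norm{u+v}^2+\norm{u-v}^2=4.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ts} (TensorSketch in Every Degree)}

\begin{proof}
Let $\omega,\nu$ range over the $m$-th roots of unity, of which $g$ are real. Put $K_\omega=3$ if $\omega$ is real and $K_\omega=2$ otherwise.

\emph{One mode.} Let $\xi_\omega$ be the row vector with entries $s(i)\omega^{h(i)}$. Then $\xi_\omega^*\xi_\omega=I+B_\omega$, where $B_\omega$ has zero diagonal and mean-zero off-diagonal entries $B_\omega(i,j)=s(i)s(j)\omega^{h(j)-h(i)}$. For $i\ne j$ and $k\ne l$,
\begin{equation}\label{eq:key}
\E\big[B_\omega(i,j)B_\nu(k,l)\big]
=\one[(k,l)=(j,i),\ \nu=\omega]+\one[(k,l)=(i,j),\ \nu=\bar\omega].
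\end{equation}
Indeed, the signs average to zero unless $\{k,l\}=\{i,j\}$. What remains is the mean of $(\omega\bar\nu)^t$ or $(\omega\nu)^t$, where $t=h(j)-h(i)$ is uniform on $\Z_m$. By~\eqref{eq:key}, for a unit vector $a$ the energy $|\xi_\omega a|^2=1+a^*B_\omega a$ has mean $1$ and variance
\begin{equation}\label{eq:onemode}
\sum_{i\ne j}|a_i|^2|a_j|^2+\one[\omega=\bar\omega]\sum_{i\ne j}\bar a_i^{\,2}a_j^2\ \le\ K_\omega-1.
\end{equation}
So $\xi_\omega$ is a $K_\omega$-sketch.

\emph{All modes.} Let $w$ be a unit tensor, and mark mode $p$ by a superscript. By~\eqref{eq:ts}, the Fourier coefficient $\sum_t(Tw)_t\,\omega^t$ equals $(\xi^1_\omega\otimes\dots\otimes\xi^q_\omega)w$. Parseval's identity gives
\[
\norm{Tw}^2=\frac1m\sum_\omega X_\omega,\qquad
X_\omega=\big|(\xi^1_\omega\otimes\dots\otimes\xi^q_\omega)w\big|^2=w^*\Big(\bigotimes_{p=1}^q(I+B^p_\omega)\Big)w.
\]
By Lemma~\ref{lem:product}(i), $\E X_\omega=1$ and $\Var X_\omega\le K_\omega^q-1$.

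If $\nu\notin\{\omega,\bar\omega\}$, then~\eqref{eq:key} gives $\E[(I+B^p_\omega)\otimes(I+B^p_\nu)]=I\otimes I$ for each $p$. The modes are independent, so $\E[X_\omega X_\nu]=(w^*w)^2=1$, and $X_\omega,X_\nu$ are uncorrelated. Bounding the remaining covariances by Cauchy--Schwarz,
\begin{equation}\label{eq:sum}
\Var\norm{Tw}^2=\frac1{m^2}\sum_\omega\sum_{\nu\in\{\omega,\bar\omega\}}\operatorname{Cov}(X_\omega,X_\nu)
\le\frac{g(3^q-1)+2(m-g)(2^q-1)}{m^2}.
\end{equation}
Since $\E\norm{Tw}^2=1$, this proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (Variance, Regularization and Subspace Risk)}

\begin{proof}
By~\eqref{eq:ts}, $\mathcal H_\ell$ replaces the $k$-th row $v$ of its argument by $S_\ell(e_k\otimes v)$. Hence
\[
(U_\ell)_{i,:}=S_\ell\sum_k(W_\ell)_{i,k}\,e_k\otimes(U_{\ell-1})_{k,:}.
\]
With the maps $S_\ell$ deleted, this recursion builds $G(\theta)$, and the recursion for $z_\ell$ builds $P(x)$. Induction using~\eqref{eq:chain} therefore gives $\Gt(\theta)_{c,:}=\cS G(\theta)_c$ and $z_L(x)=\cS P(x)$.

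By Lemmas~\ref{lem:product}(i) and~\ref{lem:ts}, $\cS$ is a $(1+\eta)$-sketch with $\eta=(1+\beta_2)^{L-1}-1$. Put $\Delta=\cS^\top\cS-I$. Lemma~\ref{lem:product}(ii) says that for all real $u,v$,
\begin{equation}\label{eq:delta}
\E_\cS\ip u{\Delta v}=0,\qquad \E_\cS\ip u{\Delta v}^2\le\eta\norm u^2\norm v^2.
\end{equation}

\textbf{Part (a): Implicit Regularizer.}
The error $\rho(x)=\Gt(\theta)z_L(x)-f_\theta(x)$ has coordinates $\ip{G(\theta)_c}{\Delta P(x)}$, and
\begin{equation}\label{eq:risk}
\Lt(\theta)-\LMSE(\theta)=2\,\E_{x,y}\ip{f_\theta(x)-y}{\rho(x)}+\E_x\norm{\rho(x)}^2.
\end{equation}
By~\eqref{eq:delta}, the first term has mean zero and the second has mean $\cR_m(\theta)$.

\textbf{Part (b): Linear-in-Depth Variance.}
By~\eqref{eq:delta}, $\cR_m(\theta)\le\eta\,\tau\sum_c\norm{G(\theta)_c}^2$. Let $t=6(L-1)/m\le1$. Since $m\ge6$, we have $\beta_2\le7/m$. Convexity of the exponential and $e^{7/6}<3.3$ give
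\begin{equation}\label{eq:eta}
\eta\le e^{7t/6}-1\le(e^{7/6}-1)\,t\le e\,t=\frac{6e(L-1)}m.
\end{equation}
This proves~\eqref{eq:main}. Cauchy--Schwarz in~\eqref{eq:risk} gives the bound on $\E_\cS|\Lt-\LMSE|$, and Markov's inequality gives the rate. For the flat sketch, the two lemmas give~\eqref{eq:delta} with $\eta=\beta_L$. Since $2(2^L-1)\le3^L-1$, the weighted average $m\beta_L$ lies between these two numbers.

\textbf{Part (c): Subspace Guarantees.}
Each width condition implies $m\ge6(L-1)$, so~\eqref{eq:eta} applies. Choose an orthonormal basis $b_1,\dots,b_r$ of $\cU$ such that $Q(u)=\sum_a\lambda_a\ip u{b_a}^2$ on $\cU$.

For~\eqref{eq:c1}, the matrix $(\ip{b_a}{\Delta b_{a'}})_{a,a'}$ has expected squared Frobenius norm at most $\eta r^2\le\varepsilon^2\delta$. By Markov's inequality, its operator norm is at most $\varepsilon$ with probability at least $1-\delta$.

Set $\mu_a=\tau$ for~\eqref{eq:c2} (the case $\tau=0$ is trivial), and $\mu_a=\lambda_a$ for~\eqref{eq:c3}. In both cases $N(u):=\sum_a\mu_a\ip u{b_a}^2\ge Q(u)$, and the claim is $|\Qt(u)-Q(u)|\le\varepsilon N(u)$. Let
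\[
Z=\sum_a\mu_a^{-1}\,\E_x\ip{b_a}{\Delta P(x)}^2,
\qquad\text{so that}\qquad
\E_\cS Z\le\eta\,\tau\sum_a\mu_a^{-1}\le\varepsilon^2\delta/9.
\]
With probability at least $1-\delta$ we have $Z\le\varepsilon^2/9$. Cauchy--Schwarz gives $\E_x\ip u{\Delta P(x)}^2\le Z\,N(u)$ for every $u\in\cU$. Expanding $\Qt(u)=\E_x(\ip u{P(x)}+\ip u{\Delta P(x)})^2$, we obtain on this event
\[
|\Qt(u)-Q(u)|\le(2\sqrt Z+Z)\,N(u)\le\varepsilon N(u).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:limits} (Limits of the Guarantees)}

\begin{proof}
Both parts use the gate $\sigma(t)=\one[t>0]$, which is among those considered in~\cite{tessal}.

\textbf{(i)} Let $x$ be uniform on $e_1,\dots,e_d$. Give each $F_\ell$ a positive first row and negative remaining rows. Then the tensors $p_j=P(e_j)=e_1\otimes\dots\otimes e_1\otimes e_j$ are orthonormal. By~\eqref{eq:ts}, each $\cS p_j$ is a signed standard basis vector of $\R^m$. Let $n_j\ge1$ count the indices $j'$ with $\cS p_{j'}=\pm\cS p_j$. Then
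\[
\tau=1,\qquad Q(p_j)=1/d,\qquad \Qt(p_j)=n_j/d.
\]
For every draw of the sketch, at most $m$ indices have $n_j=1$. By averaging, some fixed $j$ has $\Pr[n_j=1]\le m/d$. The line spanned by $p_j$ has $\kappa=d$, and since $\varepsilon<1$, the conclusion of~\eqref{eq:c3} on this line requires $n_j=1$.

\textbf{(ii)} Take $a=k^{-1/2}(1,\dots,1)\in\R^k$ and $w=a^{\otimes q}$. Then $X_{\bar\omega}=X_\omega$, and $X_\omega$ is a product of $q$ independent one-mode energies. The exact variance in~\eqref{eq:onemode} gives
\[
\E X_\omega^2=\big(1+(K_\omega-1)(1-1/k)\big)^q\longrightarrow K_\omega^q\qquad(k\to\infty).
\]
So~\eqref{eq:sum} becomes an equality in the limit. For the network, take all widths equal to $k$, the single input $x=a$, positive gate matrices and all-ones weights. Then $P(x)$ and every $G(\theta)_c$ are positive multiples of $a^{\otimes L}$, so the same limit applies.
\end{proof}

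\section{Discussion and Limitations}

\paragraph{Scope.}
As in~\cite{tessal}, parts (a) and (b) concern a fixed $\theta$. They do not by themselves control weights trained on the same sketch. The constant in the rate $O(\sqrt{L/m})$ depends on $\LMSE(\theta)$ and $\tau\sum_c\norm{G(\theta)_c}^2$.

\paragraph{Sharpness.}
Proposition~\ref{prop:limits} shows that $\beta_q$ is optimal and that relative risk preservation can require $m\ge(1-\delta)\kappa$. We do not claim that the dependence on $L$, $\varepsilon$ or $\delta$ in part (c) is optimal.

\end{document}
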